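\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm}
\usepackage[colorlinks]{hyperref}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gx}{\mathbb{G}}
\newcommand{\Hx}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks[4]

\title{A Sharp Threshold for Nash Equilibrium in Relative Investment\\ under Bounded Jump Contagion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when contagious jumps can destroy Nash equilibrium in the $n$-player investment game with CRRA relative performance. The jump intensities may depend in any way on the history of all jumps, provided they are bounded above and away from zero. Strategies are bounded and stay away from bankruptcy, with bounds that may depend on the strategy. For agents with a common utility exponent $\gamma\in(0,1)$ and competition weight $\theta\in[0,1]$, there is a unique Nash equilibrium for every such contagion and every horizon if $\theta\gamma(\gamma-1/n)<(1-\gamma)(2-\gamma)$. If the reverse strict inequality holds, we construct, for identical agents, a finite-state time-inhomogeneous contagion under which the equilibrium values explode and no Nash equilibrium exists for long horizons. The case of equality is left open. We also show that a large population rules out this failure. Given the horizon and bounds on the parameters, a unique equilibrium exists for all sufficiently large $n$, uniformly over contagion mechanisms, whether or not they have a mean field limit.
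\end{abstract}

\section{Introduction}\label{sec:intr}

\noindent{\it The Model Setup.} We work in the market of Bo, Wang and Yu \cite{BWY}, with their Hawkes dynamics replaced by a general law of contagion. There are $n\ge2$ agents and a horizon $T>0$. Agent $i$ trades a bond and a stock with price
\begin{equation*}
\frac{dS^i_t}{S^i_{t-}}=b_i\,dt+\sigma_i\,dW^i_t+\sigma^0_i\,dW^0_t-dM^i_t,\qquad M^i_t:=N^i_t-\int_0^t\Lambda^i_s\,ds,
\end{equation*}
where $b_i,\sigma_i,\sigma_i^0>0$ are constants. Here $W=(W^0,\dots,W^n)$ is a Brownian motion, and $N=(N^1,\dots,N^n)$ is an independent counting process without simultaneous jumps. Let $\Hx$ and $\Gx=(\mathcal G_t)$ be the usual augmentations of the filtrations generated by $N$ and by $(W,N)$.

\begin{definition}[Contagion Model]
We call $N$ a contagion model if each $N^i$ has an $\Hx$-predictable intensity $\Lambda^i$ with values in some interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.
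\end{definition}

No Markov property, symmetry or weak interaction is required. The definition covers nonlinear Hawkes processes with any kernels on any network, as long as the rate function is bounded above and away from zero. For such rate functions it includes the model of \cite{BWY}.

As in \cite{BWY}, a strategy $\pi^i$ is the fraction of wealth held in stock $i$. It is admissible, written $\pi^i\in\mathcal A$, if it is $\Gx$-predictable and $D_0\le\pi^i\le1-\epsilon_0$ for constants $D_0\in\R$ and $\epsilon_0>0$ that may depend on $\pi^i$. The wealth and the objective of agent $i$ are
\begin{equation*}
\frac{dX^i_t}{X^i_{t-}}=\pi^i_t\frac{dS^i_t}{S^i_{t-}},\qquad J_i(\bm\pi):=\Ex\Big[\frac1{\gamma_i}\big(X^i_T\bar X_T^{-\theta_i}\big)^{\gamma_i}\Big],\qquad \bar X_t:=\prod_{j=1}^n(X^j_t)^{1/n},
\end{equation*}
with $\gamma_i\in(0,1)$ and $\theta_i\in[0,1]$. We take the interest rate to be zero and the initial wealths to be one, since other values only multiply each $J_i$ by a positive constant.

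\begin{definition}[Nash Equilibrium]
A profile $\bm\pi\in\mathcal A^n$ is a Nash equilibrium if $J_i(\bm\pi)\ge J_i(\tilde\pi^i,\pi^{-i})$ for all $i$ and all $\tilde\pi^i\in\mathcal A$. Profiles that agree $dt\otimes\Px$-a.e.\ are identified.
\end{definition}

In \cite{BWY}, one jump moves each intensity by $O(1/n)$. The limiting intensity is then deterministic, and the mean field equilibrium yields an approximate Nash equilibrium. Contagion between individual stocks disappears in that limit. We ask whether the game with contagion has an equilibrium at all.\\

\noindent{\it Literature Review.}\quad Portfolio games with relative performance were studied by Espinosa and Touzi \cite{ET}. Frei and dos Reis \cite{FdR} showed that, with exponential utilities and trading constraints in a Brownian market, competitors may ruin each other so that no equilibrium exists. This is the closest precedent for our negative result. Lacker and Zariphopoulou \cite{LZ} solved the game with asset specialization and constant coefficients. Fu and Zhou \cite{FZ} treated its mean field version with random coefficients under a weak interaction assumption. Xing and \v Zitkovi\'c \cite{XZ} proved global solvability for a class of Markovian quadratic BSDE systems driven by Brownian motion.

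With jumps, Becherer and Hesse \cite{BH} obtain a unique mean field equilibrium for exponential utility. Bank and Sedrakjan \cite{BS} construct equilibria in L\'evy markets with jump signals and compact sets of positions. Jiang, Li, Wei and Zheng \cite{JLWZ} add consumption to a version of \cite{BWY} with constant intensities, and construct approximate equilibria. We know of no earlier work that decides the existence of exact equilibria under general contagion.\\

\noindent{\it Our Contributions.}\quad Our main result is that, for agents with common preferences $(\gamma,\theta)$, the answer is governed by the inequality
\begin{equation}\label{eq:thr}
\theta\gamma\Big(\gamma-\frac1n\Big)<(1-\gamma)(2-\gamma).
\end{equation}
Under \eqref{eq:thr}, every contagion model has a unique Nash equilibrium on every horizon (Theorem \ref{thm:exist}, which also gives a sufficient condition for heterogeneous preferences). Under the reverse strict inequality, for identical agents and any $b,\sigma,\sigma^0>0$, there is a finite-state contagion model with no Nash equilibrium on long horizons (Theorem \ref{thm:blow}). The Bellman system in this example is a system of ordinary differential equations, and its solution explodes. For $\theta=1$, condition \eqref{eq:thr} reads $\gamma<2n/(3n-1)$. It holds for all $n$ and $\theta$ when $\gamma\le2/3$.

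Our second result is that, for a given horizon and given bounds on the parameters, all sufficiently large games have a unique equilibrium on either side of the threshold (Theorem \ref{thm:large}). The required population size does not depend on the contagion mechanism. For identical agents whose intensities are close to their average, the equilibrium is close to the feedback rule of \cite{BWY}, even if the average intensity stays random (Theorem \ref{thm:myopic}).

Three existing ideas enter the proofs. The martingale property of marginal utility comes from convex duality \cite{KS}. Bounding a BSDE system through linear combinations of its components is in the spirit of the a priori boundedness condition in \cite{XZ}. The principle that few players can be pivotal for an aggregate outcome is due, in other settings, to Fudenberg, Levine and Pesendorfer \cite{FLP} and to Al-Najjar and Smorodinsky \cite{AS}.

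Section \ref{sec:below} characterizes equilibria and proves existence below the threshold. Section \ref{sec:above} constructs the counterexample, Section \ref{sec:large} treats large populations, and Section \ref{sec:con} lists open questions. The lemmas are proved in Appendix \ref{sec:proofs}.

\section{Nash Equilibrium below the Threshold}\label{sec:below}

Write $\Ex_t:=\Ex[\,\cdot\,|\mathcal G_t]$. Let $\bs_i\in\R^{n+1}$ have the entry $\sigma_i^0$ in place $0$, the entry $\sigma_i$ in place $i$, and zeros elsewhere. Set
\begin{gather*}
\kappa_i:=\frac{\theta_i\gamma_i}{n},\qquad \nu_{ij}:=\gamma_i\one_{i=j}-\kappa_i,\qquad a_i:=1-\nu_{ii}\in(0,1),\qquad A_i:=(1-\gamma_i)|\bs_i|^2+\kappa_i\sigma_i^2,\\
p_j:=1-\pi^j,\qquad u_j:=\pi^j\bs_j,\qquad \bar u:=\frac1n\sum_ju_j,\qquad z:=\frac1n\sum_j\sigma_j^0\pi^j .
\end{gather*}
If $Y>0$ and $dY=Y_-(\mu\,dt+d(\text{local martingale}))$, we call $\mu$ the \emph{relative drift} of $Y$.

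We use three standard facts. First, under admissible strategies all real powers of $X^j$ and $\bar X$ have bounded relative drift. Hence all powers of $X^j_s/X^j_t$ and $\bar X_s/\bar X_t$, $s\ge t$, have bounded conditional expectations. These bounds depend on the bounds for the strategies and coefficients, but not on $n$.

Second, square integrable $\Hx$-martingales are stochastic integrals with respect to $M$ (see \cite{Bre}). By independence, $\Hx$-martingales are $\Gx$-martingales, and square integrable $\Gx$-martingales are integrals with respect to $(W,M)$.

Third, let $dY=-g\,dt+Z\cdot dW+\sum_jU^jdM^j$ with $Y$ bounded, $Y_T=0$ and $Z,U$ square integrable. If $|g|\le C(|Y|+|Z|+|U|)+\rho$, then It\^o's formula for $e^{C't}|Y_t|^2$ gives
\begin{equation}\label{eq:stab}
\Ex\int_{t_0}^T\big(|Y|^2+|Z|^2+|U|^2\big)dt\le C''\,\Ex\int_{t_0}^T\rho^2dt,
\end{equation}
where $C''$ depends only on $(C,T,\lambda_-)$. The usual contraction argument shows that a BSDE with a bounded Lipschitz driver and a bounded terminal value has a unique solution (cf.\ \cite{TL}).

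For $\bm\pi\in\mathcal A^n$, put $P^i:=\prod_j(X^j)^{\nu_{ij}}$, so that $\gamma_iJ_i=\Ex[P^i_T]$. Then
\begin{gather*}
\frac{dP^i}{P^i_-}=\mu_i\,dt+\zeta_i\cdot dW+\sum_j(p_j^{\nu_{ij}}-1)\,dN^j,\\
\zeta_i:=\sum_j\nu_{ij}u_j,\qquad \mu_i:=\sum_j\nu_{ij}\Big((b_j+\Lambda^j)\pi^j-\frac{|u_j|^2}{2}\Big)+\frac{|\zeta_i|^2}2 .
\end{gather*}
The \emph{value} $V^i_t:=\Ex_t[P^i_T]/P^i_t$ is bounded above and away from zero. Since $P^iV^i$ is a martingale, there are square integrable $Z^i$ and $U^{ij}$ with
\begin{gather}
dV^i=-f^i(\bm\pi,V,Z,U)\,dt+Z^i\cdot dW+\sum_jU^{ij}dM^j,\qquad V^i_T=1,\label{eq:lin}\\
f^i(\bm\pi,V,Z,U):=\mu_iV^i+\zeta_i\cdot Z^i+\sum_j\Lambda^j(p_j^{\nu_{ij}}-1)(V^i+U^{ij}).\nonumber
\end{gather}
If $V^i$ takes values in a closed interval, then so does $V^i_-+U^{ij}$, $dt\otimes\Px$-a.e. Indeed, the exceptional set is predictable, $N^j$ does not charge it, and $\Lambda^j>0$.

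Set $R_i:=1+U^{ii}/V^i_-$ and $y_i:=\bs_i\cdot Z^i/V^i_-$. Thus $R_i$ is the factor by which a jump of stock $i$ multiplies the value of agent $i$. The first-order conditions are
\begin{equation}\label{eq:foc}
A_i\pi^i+\Lambda^iR_i\,p_i^{-a_i}=b_i+\Lambda^i-\theta_i\gamma_i\sigma_i^0z+y_i,\qquad i=1,\dots,n.
\end{equation}

\begin{lemma}\label{lem:foc}
For $\Lambda,R\in(0,\infty)^n$ and $y\in\R^n$, the system \eqref{eq:foc} has a unique solution $\Pi(\Lambda,R,y)\in(-\infty,1)^n$, and $\Pi$ is smooth. An admissible profile is a Nash equilibrium if and only if it satisfies \eqref{eq:foc} $dt\otimes\Px$-a.e.
\end{lemma}

This leads to the Bellman system
\begin{equation}\label{eq:bell}
dV^i=-f^i\big(\Pi(\Lambda,R,0),V,0,U\big)\,dt+\sum_jU^{ij}dM^j,\qquad V^i_T=1 .
\end{equation}
A \emph{bounded solution on $[t_0,T]$} is an $\Hx$-adapted solution of \eqref{eq:bell} on that interval with values in $[1/K,K]^n$ for some $K$. Its \emph{profile} is $\bm\pi:=\Pi(\Lambda,R,0)$, which is admissible on $[t_0,T]$.

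\begin{lemma}\label{lem:ver}
Let $V$ be a bounded solution on $[t_0,T]$ with profile $\bm\pi$.
\begin{itemize}
\item[{\rm(i)}] Let $\tilde P^i$ correspond to $(\tilde\pi^i,\pi^{-i})$, where $\tilde\pi^i\in\mathcal A$. Then $V^i_t\ge\Ex_t[\tilde P^i_T/\tilde P^i_t]$ for $t\ge t_0$, with equality for $\tilde\pi^i=\pi^i$. Moreover, $V^i\ge\exp(-T\max_jb_j^2/(2\sigma_j^2))$.
\item[{\rm(ii)}] Every Nash equilibrium has strategies $\bm\pi$ and values $V$ on $[t_0,T]$. If $t_0=0$, then $\bm\pi$ is the unique Nash equilibrium.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:cont}
Let $K\ge2$. Suppose that, for every $t_0$, each bounded solution on $[t_0,T]$ with values in $[1/K,K]^n$ has values in $[2/K,K/2]^n$. Then there is a bounded solution on $[0,T]$ with values in $[2/K,K/2]^n$.
\end{lemma}

Existence and uniqueness therefore reduce to an a priori upper bound on $V$.

\begin{theorem}\label{thm:exist}
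Suppose that, for every $i$,
\begin{equation}\label{eq:het}
\kappa_i\Big(\sum_{j\ne i}\frac{2}{1-\gamma_j}-1\Big)<(2-\gamma_i)\Big(1+\sum_{j\ne i}\frac{\kappa_j}{1-\gamma_j}\Big).
\end{equation}
Then, for every contagion model and every $T>0$, there is a unique Nash equilibrium, and it is $\Hx$-predictable. If $(\gamma_i,\theta_i)=(\gamma,\theta)$ for all $i$, then \eqref{eq:het} is equivalent to \eqref{eq:thr}.
\end{theorem}

\begin{proof}
For common preferences, multiplying \eqref{eq:het} by $1-\gamma$ and collecting terms gives $\kappa(n\gamma-1)<(1-\gamma)(2-\gamma)$, which is \eqref{eq:thr}.

Let $V$ be a bounded solution on $[t_0,T]$ with profile $\bm\pi$, and start the wealth processes from one at $t_0$. By Lemmas \ref{lem:ver} and \ref{lem:cont}, it suffices to bound $V$ above by a constant that depends neither on $t_0$ nor on the solution.

\emph{Step 1. Marginal utilities.} Let $D^j:=P^jV^j/X^j$. The martingale $P^jV^j$ has Brownian coefficient $\zeta_j$ and is multiplied by $p_j^{\nu_{jj}}R_j$ when $N^j$ jumps. By the product rule, the relative drift of $D^j$ is
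\[
-\pi^j\big(b_j+\Lambda^j-|\bs_j|^2\pi^j+\bs_j\cdot\zeta_j-\Lambda^jR_jp_j^{-a_j}\big).
\]
Since $|\bs_j|^2\pi^j-\bs_j\cdot\zeta_j=A_j\pi^j+\theta_j\gamma_j\sigma_j^0z$, this vanishes by \eqref{eq:foc}. Thus, for some predictable $\rho_{jk}>0$,
\[
\frac{dD^j}{D^j_-}=\xi_j\cdot dW+\sum_k(\rho_{jk}-1)\,dM^k,\qquad \xi_j:=-(1-\gamma_j)u_j-\kappa_j\sum_ku_k .
\]

\emph{Step 2. A product that reproduces the payoff.} Fix $i$. In the rest of the proof, sums and products over $j$ run over $j\ne i$. Define
\[
c:=\frac{\kappa_i}{1+\sum_j\kappa_j/(1-\gamma_j)},\qquad w_j:=\frac{c}{1-\gamma_j},\qquad v:=\gamma_i-c,\qquad s_i:=1-\sum_jw_j .
\]
Then $v\ge\nu_{ii}>0$, and \eqref{eq:het} says exactly that $v<2s_i$. In particular $s_i>0$. Using $\sum_jw_j\kappa_j=\kappa_i-c$ and comparing the exponents of each wealth process, we get
\begin{equation}\label{eq:Gamma}
\Gamma:=(X^i)^{v}\prod_j(D^j)^{w_j}=P^i\prod_j(V^j)^{w_j}.
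\end{equation}

\emph{Step 3. The drift of $\Gamma$.} By It\^o's formula, the relative drift of $\Gamma$ is $vb_i\pi^i+\frac12Q+\sum_k\Lambda^kI_k$, where
\begin{align*}
Q&:=\Big|vu_i+\sum_jw_j\xi_j\Big|^2-v|u_i|^2-\sum_jw_j|\xi_j|^2,\\
I_k&:=p_i^{v\one_{k=i}}\prod_j\rho_{jk}^{w_j}-1-v\one_{k=i}(p_i-1)-\sum_jw_j(\rho_{jk}-1).
\end{align*}
The inequality between geometric and arithmetic means, with weights $s_i$ and $w_j$, gives
\begin{equation}\label{eq:jumps}
I_k\le0\quad(k\ne i),\qquad I_i\le s_ip_i^{v/s_i}-s_i-v(p_i-1)\le p_i^{v/s_i}+1 .
\end{equation}
To estimate $Q$, put $S:=\sum_ju_j$ and $\eta_j:=(1-\gamma_j)u_j+\kappa_jS$. Then $\xi_j=-\eta_j-\kappa_ju_i$ and $\sum_jw_j\eta_j=\kappa_iS$. Hence
\begin{align*}
Q={}&\Big(\nu_{ii}^2-v-\sum_jw_j\kappa_j^2\Big)|u_i|^2+\Big(\Big|\sum_jw_j\eta_j\Big|^2-\sum_jw_j|\eta_j|^2\Big)\\
&-2u_i\cdot\Big(\nu_{ii}\kappa_iS+\sum_jw_j\kappa_j\eta_j\Big).
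\end{align*}
The first term is at most $-\nu_{ii}a_i\sigma_i^2(\pi^i)^2$. If $\kappa_i=0$, the other two vanish.

If $\kappa_i>0$, the Cauchy--Schwarz inequality bounds the second term by
\[
-s_i\sum_jw_j|\eta_j|^2\le-s_i\sum_jw_ja_j^2\sigma_j^2(\pi^j)^2,
\]
because entry $j$ of $\eta_j$ is $a_j\sigma_j\pi^j$. The third term is a linear combination of the products $-\pi^i\pi^j$ with constant nonnegative coefficients. Since $\pi^i,\pi^j<1$, we have $-\pi^i\pi^j\le|\pi^i|+|\pi^j|$.

In both cases, a negative quadratic term dominates the linear terms and, because $v/s_i<2$, also the bound \eqref{eq:jumps}. So the relative drift of $\Gamma$ is at most a constant $C\ge0$ that depends only on the parameters and $\lambda_+$.

\emph{Step 4. Conclusion.} The process $e^{-Ct}\Gamma_t$ is a supermartingale and $\Gamma_T=P^i_T$. By \eqref{eq:Gamma},
\[
V^i_t=\frac{\Ex_t[\Gamma_T]}{P^i_t}\le e^{CT}\prod_j(V^j_t)^{w_j}.
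\]
Take $C$ valid for all $i$. Let $\ell\in[0,\infty)$ be the essential supremum of $\log V^i_t$ over all $(i,t,\omega)$. Then $\ell\le CT+(1-\min_is_i)\ell$, so $\ell\le CT/\min_is_i$.
\end{proof}

\begin{remark}
The factor $2$ in the condition $v<2s_i$ comes from the Brownian noise. A short position of size $p$, held for a time $\delta$, costs about $p^2\delta$ in logarithmic wealth. An agent who bets on a jump within that time can therefore multiply her wealth by about $\delta^{-1/2}$, rather than $\delta^{-1}$. The next section shows that such bets attain the threshold.
\end{remark}

\section{Nonexistence above the Threshold}\label{sec:above}

In this section the agents are identical, and we drop the index $i$ from the parameters. Thus $\kappa=\theta\gamma/n$ and $a=1-\gamma+\kappa$. Put $\chi:=\kappa/(1-\gamma)$. We assume
\begin{equation}\label{eq:super}
\theta\gamma\Big(\gamma-\frac1n\Big)>(1-\gamma)(2-\gamma),\qquad\text{or equivalently}\qquad (n-1)\chi\gamma>1+a .
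\end{equation}
We can then fix an integer $m\ge1$ and a number $\eta>0$ such that
\begin{equation}\label{eq:r}
r_2>(1+\eta)r_1,\qquad r_1:=\frac{m(1+a)}2+(n-1)(1+\chi),\qquad r_2:=\frac{m(n-1)\chi\gamma}{2}.
\end{equation}
Set $d:=n-1+m$, and fix $\lambda\ge1+A+\theta\gamma(\sigma^0)^2$.

The contagion model has finitely many states. A state consists of a \emph{level} $x\in\{0,\dots,d-1\}$ and a set of $\min(x,n-1)$ \emph{distressed} stocks. The other $h=\max(n-x,1)$ stocks are \emph{healthy}. The market starts at level $0$. On $[0,1]$, all intensities equal $\lambda$ and the state evolves as follows.
\begin{itemize}
\item A jump of a distressed stock leaves the state unchanged.
\item A jump of a healthy stock raises the level by one, modulo $d$. If $x\le n-2$, that stock becomes distressed. If $n-1\le x\le d-2$, it stays healthy. If $x=d-1$, all stocks become healthy.
\end{itemize}
So the stocks fall into distress one by one, and $m$ jumps of the last healthy stock reset the market. At time $1$ the state is frozen. From then on, healthy stocks have intensity $\lambda$ and distressed stocks have intensity $\lambda'>\lambda$. We call an agent healthy or distressed according to her stock.

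For $T>1$, the Bellman system is solved on $[1,T]$ by $U=0$ and $V^i_t=e^{\psi_i(T-t)}$, where $\psi_i:=f^i(\Pi(\Lambda,\one,0),\one,0,0)$. At level $x$, the rate $\psi_i$ takes one value $\psi^H_x$ for healthy agents and one value $\psi^L_x$ for distressed agents.

\begin{lemma}\label{lem:gap}
If $\lambda'$ is large enough, then $\psi^H_x>\psi^L_x$ for $x=1,\dots,d-1$.
\end{lemma}

Fix such a $\lambda'$. On $[0,1]$ we use the backward time $\tau=1-t$. We look for a solution that equals $H_x(\tau)$ for healthy agents and $L_x(\tau)$ for distressed agents at level $x$, with the convention $H_d=L_d=H_0$. Distressed agents have $R_i=1$. Healthy agents have
\[
R=L_{x+1}/H_x\quad(x\le n-2),\qquad R=H_{x+1}/H_x\quad(x\ge n-1).
\]
By the uniqueness in Lemma \ref{lem:foc}, all healthy agents hold the same fraction $\pi=1-p$, and all distressed agents hold the same fraction $\hat\pi=1-\hat p$. These solve
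\begin{equation}\label{eq:static}
A\pi+\lambda Rp^{-a}=A\hat\pi+\lambda\hat p^{-a}=b+\lambda-\kappa(\sigma^0)^2\big(h\pi+(n-h)\hat\pi\big).
\end{equation}
At level $0$, everything involving $\hat\pi$ is omitted. Let $\mu$ and $\hat\mu$ be the values of $\mu_i$ for the two kinds of agents. By It\^o's formula, \eqref{eq:bell} holds if
\begin{equation}\label{eq:ode}
\left\{\begin{aligned}
H_x'&=\big[\mu-n\lambda+(n-h)\lambda\hat p^{-\kappa}+\lambda p^{1-a}R\big]H_x+(h-1)\lambda p^{-\kappa}H_{x+1},&&0\le x<d,\\
L_x'&=\big[\hat\mu-n\lambda+\lambda\hat p^{1-a}+(n-h-1)\lambda\hat p^{-\kappa}\big]L_x+h\lambda p^{-\kappa}L_{x+1},&&1\le x<d,
\end{aligned}\right.
\end{equation}
with $H_x(0)=e^{\psi^H_x(T-1)}$ and $L_x(0)=e^{\psi^L_x(T-1)}$. This is a smooth autonomous system on the positive orthant. The next lemma contains all that we need to know about it.

\begin{lemma}\label{lem:ineq}
There are constants $C_0,c,C>0$, independent of the initial values, with the following property. For a positive solution of \eqref{eq:ode}, define
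\[
\hat H_x:=e^{C_0\tau}H_x,\qquad g_x:=\hat H_x'/\hat H_x,\qquad \varrho_x:=L_x/H_x,\qquad \omega_x:=\varrho_x^{2/\gamma}.
\]
Then $g_x>0$ and $L_x'\ge-CL_x$. Moreover,
\begin{align}
\hat H_{x+1}&\le Cg_x^{(1+a)/2}\hat H_x,& \omega_x'&\le(C-cg_x)\omega_x+C\omega_{x+1},&&\text{if }x\ge n-1,\label{eq:top}\\
\hat H_{x+1}&\le C\varrho_{x+1}^{\chi}\,g_x^{1+\chi}\hat H_x,& \omega_x'&\le(C-cg_x)\omega_x+Cg_x\omega_{x+1},&&\text{if }x\le n-2,\label{eq:bottom}
\end{align}
where the last inequality is asserted for $x\ge1$.
\end{lemma}

These inequalities describe a feedback loop. When values grow fast, the last healthy agent bets heavily on the reset, and her value rises far above that of the distressed agents. A healthy agent at a lower level then has little to protect in the event of her own distress, so she puts almost all her wealth in her stock. The possibility of her ruin depresses the benchmark and makes the values of her rivals grow faster still.

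\begin{theorem}\label{thm:blow}
Let the agents be identical, with any $b,\sigma,\sigma^0>0$, and assume \eqref{eq:super}. For the contagion model above, there is $T_0$ such that the game has no Nash equilibrium for any $T\ge T_0$. More precisely, for each $T\ge T_0$ there is $t^*\in(0,1)$ such that \eqref{eq:bell} has a bounded solution on $[t_0,T]$ for every $t_0>t^*$, and
\[
\max_i\|V^i_t\|_{L^\infty}\to\infty\qquad\text{as }t\downarrow t^*.
\]
\end{theorem}

\begin{proof}
Let $k_x:=\min(d-x,m)$ for $1\le x\le d$, and recall that $\omega_d=1$. Consider the property
\[
\mathsf S(\tau,\delta):\qquad \omega_x(\tau)\le\delta^{k_x}\quad\text{for }x=1,\dots,d-1 .
\]
We claim that there is $\delta_0\in(0,1/4)$, independent of the initial values, with the following property. If $0<\delta\le\delta_0$, the solution exists on $[\tau,\tau+\delta]$, and $\mathsf S(\tau,\delta)$ holds, then
\begin{equation}\label{eq:claim}
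\mathsf S(\tau+\delta,\delta/2)\ \text{ holds}\qquad\text{and}\qquad\hat H_0(\tau+\delta)\ge e\,\hat H_0(\tau).
\end{equation}
In Steps 1--3, all times lie in $[\tau,\tau+\delta]$, and constants depend neither on $\tau$, $\delta$ nor on the solution.

\emph{Step 1. The ratios stay small.} Put $G_x(u,s):=\int_u^sg_x\ge0$, and note that $\int_{s_0}^sg_x(u)e^{-cG_x(u,s)}du\le1/c$. Integrating the inequalities for $\omega_x$ gives
\begin{equation}\label{eq:duh}
\omega_x(s)\le Ce^{-cG_x(s_0,s)}\omega_x(s_0)+C\sup_{[s_0,s]}\omega_{x+1}\times
\begin{cases}\int_{s_0}^se^{-cG_x(u,s)}du,&x\ge n-1,\\ 1,&1\le x\le n-2.\end{cases}
\end{equation}
Take $s_0=\tau$ and use downward induction on $x$. This gives $\omega_x\le C\delta^{k_x}$ on $[\tau,\tau+\delta]$. In particular, $\varrho_x\le C\delta^{m\gamma/2}$ for $1\le x\le n-1$.

\emph{Step 2. The values grow fast.} Suppose that $\hat H_{x+1}\le\Theta g_x^q\hat H_x$ on $[s,s+\ell]$, for constants $\Theta,q>0$. Then $(\hat H_x^{1/q})'\ge q^{-1}(\hat H_{x+1}/\Theta)^{1/q}$. Since $\hat H_{x+1}$ is increasing, it follows that
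\[
\hat H_x(s+\ell)\ge\Theta^{-1}(\ell/q)^q\,\hat H_{x+1}(s).
\]
By \eqref{eq:top}, \eqref{eq:bottom} and Step 1, we obtain
\[
\hat H_x(s+\ell)\ge c\,\hat H_{x+1}(s)\times\begin{cases}\ell^{(1+a)/2},&x\ge n-1,\\ \ell^{1+\chi}\,\delta^{-m\chi\gamma/2},&x\le n-2.\end{cases}
\]
There are $m$ levels of the first kind and $n-1$ of the second. Going once around the cycle, starting from any level $x$, gives
\[
\hat H_x(s+d\ell)\ge c\,\ell^{r_1}\delta^{-r_2}\hat H_x(s).
\]
Choose $\ell:=\delta^{1+\eta}$. By \eqref{eq:r}, if $\delta_0$ is small, then $c\,\ell^{r_1}\delta^{-r_2}\ge e$ and $d\ell\le\delta$. This proves the second half of \eqref{eq:claim}. It also gives
\begin{equation}\label{eq:fast}
G_x(u,s)\ge\frac{s-u}{d\ell}-1\qquad\text{for all }x\text{ and all }u\le s.
\end{equation}

\emph{Step 3. The ratios improve.} We show by downward induction that $\omega_x\le C\ell^{k_x}$ on $[\tau+(d-x)\delta/d,\ \tau+\delta]$. This is clear for $x=d$. For $1\le x<d$, apply \eqref{eq:duh} with $s_0=\tau+(d-x-1)\delta/d$. By Step 1 and \eqref{eq:fast}, the first term on the right is at most $C\exp(-c\delta^{-\eta})\le C\ell^m$, and the integral is at most $C\ell$. This completes the induction.

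Since $k_x\ge1$ for $x<d$, a further reduction of $\delta_0$ gives $\omega_x(\tau+\delta)\le C\delta^{(1+\eta)k_x}\le(\delta/2)^{k_x}$. So \eqref{eq:claim} holds.

\emph{Step 4. Explosion.} By Lemma \ref{lem:gap}, each $\omega_x(0)$ with $1\le x<d$ tends to zero as $T\to\infty$. Hence $\mathsf S(0,\delta_0)$ holds for all $T\ge T_0$, for some $T_0>1$. If the solution existed on $[0,2\delta_0]$, we could apply \eqref{eq:claim} successively with $\delta=\delta_0,\delta_0/2,\dots$, and $\hat H_0$ would be unbounded on that interval. So the maximal interval of existence is $[0,\tau^*)$ with $\tau^*\le2\delta_0$.

By Lemma \ref{lem:ineq}, all components stay bounded away from zero on $[0,\tau^*)$. The largest component must therefore tend to infinity as $\tau\uparrow\tau^*$. Put $t^*:=1-\tau^*$. Every state has positive probability at every time in $(0,1]$, so $\max_i\|V^i_t\|_{L^\infty}\to\infty$ as $t\downarrow t^*$.

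Finally, the values of a Nash equilibrium would be bounded on $[0,T]$. By Lemma \ref{lem:ver}(ii), they would coincide with $V$ on $(t^*,T]$. This is a contradiction.
\end{proof}

\begin{remark}
The intensities in this example take only the two values $\lambda$ and $\lambda'$. The model is time-inhomogeneous, and it is not of the exponential-kernel form used in \cite{BWY}. The failure is caused by competition, since for $\theta=0$ Theorem \ref{thm:exist} applies to the same market.
\end{remark}

\section{Nash Equilibrium in the Large Population Game}\label{sec:large}

In Theorem \ref{thm:blow}, the number of agents is fixed before the horizon is chosen. We now reverse this order. Fix $B\ge2$ and impose the following assumption.
\begin{itemize}
\item[] $\bm{(A_B)}$: For all $i$, we have $b_i,\sigma_i^0\in(0,B]$, $\ \sigma_i,\Lambda^i\in[1/B,B]$ and $\gamma_i\in(0,1-1/B]$.
\end{itemize}

\begin{theorem}\label{thm:large}
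There are $n_0$ and $C$, depending only on $(B,T)$, with the following property. If $n\ge n_0$ and $\bm{(A_B)}$ holds, then the game has a unique Nash equilibrium, whatever the contagion model and the weights $\theta_i\in[0,1]$. It satisfies $1/C\le V^i\le C$ and $-C\le\pi^i\le1-1/C$ for all $i$.
\end{theorem}

A single jump may change every intensity by an amount of order one, so the contagion cannot be treated as a perturbation. We show instead that few agents can be pivotal for the benchmark, and that the others have bounded hedging demands.

\begin{proof}
Let $V$ be a bounded solution on $[t_0,T]$ with values in $[1/K,K]^n$, and let $\bm\pi$ be its profile. Constants $C,C_1,C_2,C_3$ depend only on $(B,T)$, while $C_K$ may also depend on $K$. We will show that $V^i\le C$ once $n\ge n_0(B,T,K)$.

\emph{Step 1. Bounds on the strategies.} Let $\bar R:=\frac1n\sum_iR_i$ and $\Xi:=\frac1n\sum_i(R_i^2+R_i^{-2})\ge2$. Since $z<B$, \eqref{eq:foc} gives $A_i|\pi^i|\le BR_i+B^2$ when $\pi^i<0$. Hence $|\pi^i|\le C(1+R_i)$ and $|z|\le C(1+\bar R)$. When $\pi^i\ge0$, \eqref{eq:foc} then gives $p_i^{-a_i}\le C(1+\bar R)/R_i$. As $a_i\ge1/B$, we obtain
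\begin{equation}\label{eq:pibd}
\frac1n\sum_i\big((\pi^i)^2+|\log p_i|\big)\le C\,\Xi,\qquad |\pi^i|+\frac1{p_i}\le C_K .
\end{equation}

\emph{Step 2. Few agents influence the benchmark.} Write $z^-:=\max(-z,0)$. For $(q,q')\in[0,1]\times[0,B]$, let
\[
\mathcal E_t:=\bar X_t^{-q}\exp\Big(q'\int_{t_0}^tz_s^-\,ds\Big),\qquad G_t:=\Ex_t[\mathcal E_T]/\mathcal E_t .
\]
The profile is $\Hx$-predictable and $W$ is independent of $N$, so $G$ is $\Hx$-adapted. By the moment bounds, $1/C_K\le G\le C_K$, and $G_t$ is $C_K$-Lipschitz in $(q,q')$.

As in \eqref{eq:lin}, we have $dG=-\varphi\,dt+\sum_j\Theta^jdM^j$. Here $|\varphi|\le C_K$, because each of the $n$ jump terms in $\varphi$ carries a factor $p_j^{-q/n}-1$ of size at most $C_K/n$. The It\^o isometry gives
\begin{equation}\label{eq:bessel}
\Ex_t\int_t^T\sum_{j=1}^n|\Theta^j_s|^2ds\le C_K .
\end{equation}
Let $\mathcal E^i,G^i,\Theta^{ij}$ correspond to $q_i:=\theta_i\gamma_i$ and $q_i':=\gamma_iq_i\sigma_i^0$. Define the \emph{influence} of agent $i$ by
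\[
\mathcal I^i_t:=\Ex_t\int_t^T|\Theta^{ii}_s|^2ds .
\]
Take an $n^{-1/4}$-net of $[0,1]\times[0,B]$ with at most $Cn^{1/2}$ points. Replacing $(q_i,q_i')$ by the nearest point of the net changes $G^i$, and hence $\Theta^{ii}$, by at most $C_Kn^{-1/4}$. Applying \eqref{eq:bessel} at each point of the net yields
\begin{equation}\label{eq:infl}
\frac1n\sum_i\mathcal I^i_t\le C_Kn^{-1/2}.
\end{equation}

\emph{Step 3. Comparison with the benchmark.} We claim that, for all $t\ge t_0$,
\begin{equation}\label{eq:comp}
\frac1{C_1}-C_K\Big(\sqrt{\mathcal I^i_t}+\frac1n\Big)\le\frac{V^i_t}{G^i_t}\le C_1+C_K\Big(\sqrt{\mathcal I^i_t}+\frac1n\Big).
\end{equation}
Let $\tilde\pi=1-\tilde p$ be a strategy of agent $i$ with $|\tilde\pi|+1/\tilde p\le C_K$, and let $\tilde X$ be its wealth process started from one at time $t$. Put $Y_s:=\tilde X_s^{\gamma_i}(\bar X_s/\bar X_t)^{-q_i}G^i_s$, where $\bar X$ is still the benchmark under $\bm\pi$.

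The martingale $\mathcal E^iG^i$ has Brownian coefficient $-q_i\bar u$. Its relative jump when $N^i$ jumps is at most $C_K(|\Theta^{ii}|+1/n)$ in absolute value. Also $\bs_i\cdot\bar u=\sigma_i^0z+\sigma_i^2\pi^i/n$. Hence the relative drift of $Y$ differs by at most $C_K(|\Theta^{ii}|+1/n)$ from
\[
\Delta(\tilde\pi):=\gamma_i\Big(b_i\tilde\pi-\frac{1-\gamma_i}2|\bs_i|^2\tilde\pi^2\Big)+\Lambda^i\big(\tilde p^{\gamma_i}-1+\gamma_i\tilde\pi\big)-q_i'(\tilde\pi z+z^-).
\]
For every $\tilde\pi<1$, the middle term is nonpositive and $-(\tilde\pi z+z^-)\le B|\tilde\pi|$. Since $q_i'\le\gamma_iB$, we get $\Delta\le C$. Take $\tilde\pi=\pi^i$, so that $Y_t=G^i_t$ and $\Ex_t[Y_T]=V^i_t$. Integrating the drift of $e^{-Cs}Y_s$, and using the Cauchy--Schwarz inequality and the moment bounds, gives the upper bound in \eqref{eq:comp}.

For the lower bound take $\tilde\pi=z^-/(1+z^-)\in[0,1)$. Then $0\le\tilde\pi z+z^-\le1$, so $\Delta\ge-C$. In the same way,
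\[
\Ex_t[Y_T]\ge e^{-CT}G^i_t-C_K\Big(\sqrt{\mathcal I^i_t}+\frac1n\Big).
\]
By Lemma \ref{lem:ver}(i) and the moment bounds,
\[
V^i_t\ge\Ex_t\big[Y_T(\tilde X_TX^i_t/X^i_T)^{-q_i/n}\big]\ge\Ex_t[Y_T]-C_K/n .
\]
This proves \eqref{eq:comp} for each $t$, and for all $t$ simultaneously by right-continuity.

\emph{Step 4. Most ratios $R_i$ are bounded.} Choose $\epsilon=\epsilon(B,T,K)>0$ so small, and $n$ so large, that
\[
\mathcal I^i\le\epsilon\ \Longrightarrow\ \frac{V^i}{G^i}\in\Big[\frac1{2C_1},2C_1\Big],\qquad
|\Theta^{ii}|^2\le\epsilon\ \Longrightarrow\ 1+\frac{\Theta^{ii}}{G^i_-}\in\Big[\frac12,2\Big].
\]
Put $C_2:=8C_1^2$, and let $\mathcal B^i$ be the predictable set on which $R_i\notin[1/C_2,C_2]$ and $|\Theta^{ii}|^2\le\epsilon$. At a jump of $N^i$ we have $R_i=V^i/V^i_-$. So if $N^i$ jumps in $\mathcal B^i$ after time $t$, then $\sup_{[t,T]}\mathcal I^i>\epsilon$.

The process $\mathcal I^i$ is a nonnegative supermartingale, so this event has conditional probability at most $\mathcal I^i_t/\epsilon$. Therefore
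\[
\frac1B\,\Ex_t\int_t^T\one_{\mathcal B^i}\,ds\le\Ex_t\int_t^T\one_{\mathcal B^i}\,dN^i\le\Ex_t\big[(N^i_T-N^i_t)^2\big]^{1/2}\Big(\frac{\mathcal I^i_t}{\epsilon}\Big)^{1/2}\le C_K\sqrt{\mathcal I^i_t}.
\]
We also have $\Ex_t\int_t^T\one_{\{|\Theta^{ii}|^2>\epsilon\}}ds\le\mathcal I^i_t/\epsilon$. Since $R_i\in[K^{-2},K^2]$, averaging over $i$ and using \eqref{eq:infl} gives
\begin{equation}\label{eq:small}
\Ex_t\int_t^T(\Xi_s-2C_2^2)^+ds\le C_Kn^{-1/4}\qquad\text{for all }t\ge t_0 .
\end{equation}

\emph{Step 5. Closing the estimate.} Fix conjugate exponents $\rho,\rho'$ with $\rho(1-1/B)=1-1/(2B)$. Under any strategy, the relative drift of $(X^i)^{\rho\gamma_i}$ is at most $C$, because $\rho\gamma_i\le1-1/(2B)$. H\"older's inequality gives
\[
V^i_t\le C\,\Ex_t\big[(\bar X_T/\bar X_t)^{-\rho'q_i}\big]^{1/\rho'}.
\]
The relative drift of $\bar X^{-q}$ is
\begin{equation}\label{eq:muq}
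\mu^{(q)}:=-\frac qn\sum_j\Big((b_j+\Lambda^j)\pi^j-\frac{|u_j|^2}2\Big)+\frac{q^2|\bar u|^2}2+\sum_j\Lambda^j(p_j^{-q/n}-1).
\end{equation}
For $n$ large we have $2\rho'|\log p_j|\le n$ for all $j$. Then \eqref{eq:pibd} gives $\mu^{(q)}\le C\Xi$ for $0\le q\le2\rho'$. So $\bar X^{-2\rho'q_i}\exp(-C\int\Xi)$ is a supermartingale. By the Cauchy--Schwarz inequality,
\[
V^i_t\le C_3\,\Ex_t\exp\Big(C_3\int_t^T\Xi_s\,ds\Big).
\]
Khasminskii's lemma states that if $\alpha\ge0$ and $\Ex_t\int_t^T\alpha\,ds\le1/2$ for all $t$, then $\Ex_t\exp(\int_t^T\alpha\,ds)\le2$. (Expand the exponential into iterated integrals.) By \eqref{eq:small}, it applies to $\alpha=C_3(\Xi-2C_2^2)^+$ when $n\ge n_0(B,T,K)$. Hence
\[
V^i\le2C_3\exp(2C_3C_2^2T),
\]
and this bound does not depend on $K$.

Now choose $K=K(B,T)\ge2$ so that this bound and the lower bound of Lemma \ref{lem:ver}(i) lie in $[2/K,K/2]$. Lemmas \ref{lem:cont} and \ref{lem:ver}(ii) give existence and uniqueness, and \eqref{eq:pibd} bounds the strategies.
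\end{proof}

The uniform bounds also locate the equilibrium. For identical agents, the mean field feedback rule of \cite{BWY} is the root $\phi(\lambda)\in(0,1)$ of
\begin{equation}\label{eq:phi}
\big[(1-\gamma)(\sigma^2+(\sigma^0)^2)+\theta\gamma(\sigma^0)^2\big]\phi+\lambda(1-\phi)^{\gamma-1}=b+\lambda .
\end{equation}

\begin{theorem}\label{thm:myopic}
Let the agents be identical, assume $\bm{(A_B)}$, and let $n\ge n_0$. Put $\bar\Lambda:=\frac1n\sum_i\Lambda^i$. Then the Nash equilibrium satisfies, with $C=C(B,T)$,
\[
\frac1n\sum_i\Ex\int_0^T|\pi^i_t-\phi(\bar\Lambda_t)|^2dt\le C\,\mathcal D,\qquad \mathcal D:=\frac1n+\frac1n\sum_i\Ex\int_0^T|\Lambda^i_t-\bar\Lambda_t|^2dt .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:large}, $|f^i|\le C$. Hence $\Ex\int_0^T\sum_j|U^{ij}|^2dt\le C$, as in \eqref{eq:bessel}. Let $q=\theta\gamma$. Separating the terms that involve $\pi^i$ and using \eqref{eq:muq}, we find
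\[
f^i=V^i\big[\mu^{(q)}+F(\Lambda^i,R_i,z)\big]+O\Big(\frac1n+\frac1n\sum_j|U^{ij}|\Big),
\]
where
\[
F(\lambda,R,z):=\gamma(b+\lambda)\pi-\frac{\gamma(1-\gamma)}2|\bs_1|^2\pi^2-\gamma q\sigma^0\pi z+\lambda R\big((1-\pi)^\gamma-1\big),
\]
and $\pi$ solves $A\pi+\lambda R(1-\pi)^{-a}=b+\lambda-q\sigma^0z$. The function $F$ is Lipschitz on the relevant compact set, uniformly in $n$. The error term has squared $L^2(dt\otimes\Px)$-norm at most $C/n$.

Define the bounded process $G_t:=\Ex_t\exp\int_t^T\big(\mu^{(q)}+F(\bar\Lambda,1,z)\big)ds$, with martingale part $\sum_j\int\Theta^jdM^j$. It satisfies \eqref{eq:bessel} with a constant $C$. We have $|R_i-1|\le C|U^{ii}-\Theta^i|+C|\Theta^i|$. So \eqref{eq:stab}, applied to $V^i-G$, gives
\[
\Ex\int_0^T|R_i-1|^2dt\le\frac Cn+C\,\Ex\int_0^T\big(|\Lambda^i-\bar\Lambda|^2+|\Theta^i|^2\big)dt .
\]
By \eqref{eq:bessel}, the average of the right side over $i$ is at most $C\mathcal D$.

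Finally, put $\Delta_i:=\pi^i-\phi(\bar\Lambda)$ and subtract \eqref{eq:phi}, with $\lambda=\bar\Lambda$, from \eqref{eq:foc}. By the mean value theorem,
\[
\alpha_i\Delta_i+q(\sigma^0)^2\,\frac1n\sum_j\Delta_j=O\Big(|R_i-1|+|\Lambda^i-\bar\Lambda|+\frac1n\Big),\qquad\alpha_i\ge(1-\gamma)\sigma^2 .
\]
Multiply by $\Delta_i$ and average over $i$. The second term on the left becomes nonnegative, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{remark}
If all stocks share one intensity process satisfying $\bm{(A_B)}$, then $\mathcal D=1/n$, whatever its dynamics. This covers Hawkes processes whose kernels vary with $n$ as in the nearly unstable scalings of \cite{JR,SX}, provided the rate function takes values in $[1/B,B]$. In such regimes the intensity need not have a deterministic limit.
\end{remark}

\section{Conclusions}\label{sec:con}

For agents with common preferences and admissible strategies, \eqref{eq:thr} separates the games that have an equilibrium under every bounded contagion from those in which a finite-state contagion can destroy it. On a fixed horizon and with fixed bounds on the parameters, the failure disappears in large populations.

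Several questions remain. We have not settled the case of equality in \eqref{eq:thr}, nor whether \eqref{eq:het} is sharp for heterogeneous preferences. We do not know whether explosion can occur with the exponential kernels of \cite{BWY}. Our uniqueness and nonexistence statements concern the admissible class of \cite{BWY}, and say nothing about unbounded strategies. Finally, intensities that depend on the Brownian motions lead to a quadratic BSDE system, which our continuation argument does not cover.

\appendix
\section{Proofs of Some Auxiliary Results}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:foc}]
The left side of \eqref{eq:foc} is an increasing bijection from $(-\infty,1)$ onto $\R$. So \eqref{eq:foc} determines each $\pi^i$ as a continuous nonincreasing function of $z$, and the equation $z=\frac1n\sum_j\sigma_j^0\pi^j(z)$ has exactly one root. The Jacobian of the system is a positive diagonal matrix plus a matrix of rank at most one with nonnegative entries. Its determinant is positive, so $\Pi$ is smooth.

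Now let $\bm\pi\in\mathcal A^n$ and $\tilde\pi^i\in\mathcal A$. The product rule and \eqref{eq:lin} give
\begin{equation}\label{eq:dev}
\Ex_t[\tilde P^i_T]-\tilde P^i_tV^i_t=\Ex_t\int_t^T\tilde P^i_s\big[f^i((\tilde\pi^i,\pi^{-i}),V,Z,U)-f^i(\bm\pi,V,Z,U)\big]ds .
\end{equation}
The local martingale part has zero expectation, because $\sup_s\tilde P^i_s$ has all moments. Moreover,
\[
\partial_{\pi^i}f^i=\nu_{ii}V^i\big[b_i+\Lambda^i-A_i\pi^i-\theta_i\gamma_i\sigma_i^0z+y_i-\Lambda^iR_ip_i^{-a_i}\big],
\]
which is strictly decreasing in $\pi^i$. If \eqref{eq:foc} holds, the integrand in \eqref{eq:dev} is therefore nonpositive, and $\bm\pi$ is a Nash equilibrium.

If \eqref{eq:foc} fails for agent $i$ on a set of positive measure, choose a small constant $\epsilon\ne0$ such that replacing $\pi^i$ by $\pi^i+\epsilon$ increases $f^i$ on a predictable set of positive measure. Making this change on that set only is admissible. By \eqref{eq:dev}, it is strictly profitable.
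\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ver}]
(i) The identity \eqref{eq:dev} holds on $[t_0,T]$ with $Z=0$. Its integrand is nonpositive, and vanishes for $\tilde\pi^i=\pi^i$. This proves the first assertion. The drift of $\log X^j$ is
\[
b_j\pi^j-\tfrac12|u_j|^2+\Lambda^j(\pi^j+\log p_j)\le b_j^2/(2\sigma_j^2).
\]
Taking $\tilde\pi^i=0$ and using Jensen's inequality, we get
\[
\log V^i_t\ge-\kappa_i\sum_{j\ne i}\Ex_t\log(X^j_T/X^j_t)\ge-T\max_jb_j^2/(2\sigma_j^2).
\]

(ii) Let $\bm\pi'$ be a Nash equilibrium, with associated $(V',Z',U',R',y')$. By Lemma \ref{lem:foc}, $\bm\pi'=\Pi(\Lambda,R',y')$. Since $\bm\pi'$ is admissible and $R'$ is bounded, \eqref{eq:foc} shows that $y'$ is bounded. So all arguments of $\Pi$ lie in a compact subset of its domain, and
\[
|\bm\pi'-\bm\pi|\le C(|V'-V|+|Z'|+|U'-U|).
\]
The difference of the two drivers is
\[
\zeta_i(\bm\pi')\cdot (Z')^i+f^i(\bm\pi',V',0,U')-f^i(\bm\pi,V,0,U),
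\]
and it obeys a bound of the same form. By \eqref{eq:stab} with $\rho=0$, we get $(V',Z',U')=(V,0,U)$ on $[t_0,T]$, and hence $\bm\pi'=\bm\pi$ there. If $t_0=0$, part (i) shows that $\bm\pi$ is a Nash equilibrium.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
The driver of \eqref{eq:bell} is a smooth function of $\Lambda$ and of the positive variables $V^i$ and $V^i+U^{ij}$. Replace each of these variables by its projection onto $[1/K,K]$. The new driver is Lipschitz and bounded by some $F>0$. So the modified equation has an $\Hx$-adapted solution $V$ on $[0,T]$.

Suppose that $V\in[2/K,K/2]^n$ on $[t_1,T]$, as is the case for $t_1=T$. Let $t_0:=(t_1-1/(KF))^+$. For $t\in[t_0,t_1]$ we have $|V^i_t-\Ex_tV^i_{t_1}|\le1/K$. So $V\in[1/K,K]^n$ on $[t_0,T]$. The projections are then inactive a.e., and $V$ is a bounded solution on $[t_0,T]$. By hypothesis, it has values in $[2/K,K/2]^n$ there. Finitely many such steps reach time $0$.
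\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Fix a level $x\ge1$, so that $1\le h\le n-1$. After time $1$, the healthy and distressed positions solve
\[
A\pi+\lambda(p^{-a}-1)=A\hat\pi+\lambda'(\hat p^{-a}-1)=b-\kappa(\sigma^0)^2\big(h\pi+(n-h)\hat\pi\big).
\]
Both $\pi$ and $\hat\pi$ have the sign of this common value. Since $b>0$, the common value lies in $(0,b)$. As $\hat p^{-a}-1\ge a\hat\pi$, we get $0<\hat\pi\le b/(a\lambda')$.

Let $\lambda'\to\infty$. Then $\pi$ tends to the root $\pi_\infty\in(0,1)$ of $(A+h\kappa(\sigma^0)^2)\pi+\lambda(p^{-a}-1)=b$. The terms of $\psi_i$ that contain $\lambda'$ have the form $\lambda'(\hat p^{\nu_{ij}}-1+\nu_{ij}\hat\pi)=O(\lambda'\hat\pi^2)$, and they tend to zero.

Consider the limiting profile, in which healthy agents hold $\pi_\infty$ and distressed agents hold nothing. For a healthy agent $i$, let $\Psi(r)$ be the relative drift of $(X^i)^r\bar X^{-\theta\gamma}$ under this profile. Then $\psi^H_x\to\Psi(\gamma)$ and $\psi^L_x\to\Psi(0)$. Up to an additive constant,
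\[
\Psi(r)=r\Big((b+\lambda)\pi_\infty-\frac{|u_i|^2}2\Big)+\frac12\big|ru_i-\theta\gamma\bar u\big|^2+\lambda(1-\pi_\infty)^{r-\kappa}.
\]
This function is strictly convex. Moreover,
\[
\Psi(\gamma)-\Psi(\gamma-1)=\pi_\infty\big[b+\lambda-(A+h\kappa(\sigma^0)^2)\pi_\infty-\lambda(1-\pi_\infty)^{-a}\big]=0 .
\]
Since $\gamma-1<0<\gamma$, it follows that $\Psi(0)<\Psi(\gamma)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ineq}]
Fix a level $x$. All implied constants are independent of the solution. Since $\pi,\hat\pi<1$, the choice of $\lambda$ makes the common value in \eqref{eq:static} at least $1+A$. It follows that $-\lambda/A<\hat\pi<1$, and that the common value equals $h\kappa(\sigma^0)^2p+O(1)$. Set $a':=1-\gamma+h\kappa$. Then $A+h\kappa(\sigma^0)^2=a\sigma^2+a'(\sigma^0)^2$, and
\begin{equation}\label{eq:R}
1+Ap\le\lambda Rp^{-a}=\big(a\sigma^2+a'(\sigma^0)^2\big)p+O(1),\qquad \hat p^{-\kappa}\le1+\hat p^{-a}=O(1+p).
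\end{equation}
In $\mu$ and $\hat\mu$, only terms that are quadratic in the positions of the $h$ healthy agents can exceed $O(1+p)$. Collecting them gives
\begin{align*}
2\mu&=\big[\big((h-1)\kappa(1+\kappa)-a(1-a)\big)\sigma^2-a'(1-a')(\sigma^0)^2\big]p^2+O(1+p),\\
2\hat\mu&=\big[h\kappa(1+\kappa)\sigma^2+h\kappa(1+h\kappa)(\sigma^0)^2\big]p^2+O(1+p).
\end{align*}
Put $Y:=\lambda p^{-\kappa}H_{x+1}/H_x$. Inserting these formulas and \eqref{eq:R} into \eqref{eq:ode}, we obtain
\begin{equation}\label{eq:logder}
\frac{H_x'}{H_x}=\alpha p^2+(h-1)Y+O(1+p),\qquad \frac{L_x'}{L_x}=\beta p^2+hY\frac{\varrho_{x+1}}{\varrho_x}+O(1+p),
\end{equation}
where
\begin{align*}
2\alpha&=\big[a(1+a)+(h-1)\kappa(1+\kappa)\big]\sigma^2+a'(1+a')(\sigma^0)^2,\\
2\beta&=h\kappa(1+\kappa)\sigma^2+h\kappa(1+h\kappa)(\sigma^0)^2 .
\end{align*}
Since $a>\kappa>0$ and $a'>h\kappa$, we have $\alpha>\beta>0$. In particular, $L_x'\ge-CL_x$. For $C_0$ large, $g_x$ is bounded above and below by positive multiples of $1+p^2+(h-1)Y$. Subtracting the two equations in \eqref{eq:logder} gives $\varrho_x'\le(C-cg_x)\varrho_x+hY\varrho_{x+1}$. Hence
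\begin{equation}\label{eq:omega}
\omega_x'\le(C-cg_x)\omega_x+CY\omega_x^{1-\gamma/2}\omega_{x+1}^{\gamma/2}.
\end{equation}

If $x\ge n-1$, then $R=H_{x+1}/H_x$. By \eqref{eq:R} and the identity $a-\kappa=1-\gamma$,
\[
R\le Cp^a(1+p)\le Cg_x^{(1+a)/2},\qquad Y\le Cp^{1-\gamma}(1+p)\le Cg_x^{1-\gamma/2}.
\]
The last term of \eqref{eq:omega} is then at most $C(g_x\omega_x)^{1-\gamma/2}\omega_{x+1}^{\gamma/2}\le\frac c2g_x\omega_x+C\omega_{x+1}$, by Young's inequality. This proves \eqref{eq:top}.

If $x\le n-2$, then $h\ge2$, so $Y\le Cg_x$. Young's inequality in \eqref{eq:omega} gives the second part of \eqref{eq:bottom}. Finally, \eqref{eq:R} gives $p^a\le\lambda R=\lambda\varrho_{x+1}H_{x+1}/H_x$. Therefore
\[
Cg_x\ge Y\ge c\,\varrho_{x+1}^{-\kappa/a}\,(H_{x+1}/H_x)^{(1-\gamma)/a}.
\]
Raising this to the power $a/(1-\gamma)=1+\chi$ gives the first part of \eqref{eq:bottom}.
\end{proof}

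\end{document}
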